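# Hidden constraints on confounding intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounding interval bounds the slope of $y$ on $x$, adjusted for unmeasured attributes $w$, using two coefficients of determination and a correlation of fitted values. That correlation is hard to specify, but it is restricted by the coefficients of determination for subsets of $w$. We study how much this information can shorten the interval, for nested least-squares models with any number of columns. The shortest valid interval is given by a semidefinite program. Applying the feasibility condition of Knaeble, Osting and Abramson to every nested pair of models always gives this interval for two attributes, but not for three.

The shortfall can be nearly total. Suppose the full model alone leaves the correlation unrestricted. For each $k\ge2$ and $0<\varepsilon\le1/2$ we construct coefficients of determination that identify the adjusted slope exactly, although all valid constraints on $k$ models at a time remove at most a fraction $\varepsilon$ of the original interval. The least number of models in such an example has order $k/\varepsilon$, and the least number of attributes is asymptotic to $\log_2(k/\varepsilon)$. The pairwise condition does suffice if no enlargement of a model raises $R^2$ for one linear combination of $x$ and $y$ by more than three times as much as for another. The constant three is sharp.

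*Keywords:* Sensitivity analysis, Coefficient of determination, Matrix completion

## 1. Introduction

A regression slope can mislead when attributes related to both the exposure $x$ and the outcome $y$ have not been recorded. Several forms of sensitivity analysis express the resulting bias through correlations or coefficients of determination (Frank, 2000; Cinelli and Hazlett, 2020). We start from the method of Knaeble, Osting and Abramson (2020), cited below as KOA. If $\hat x$ and $\hat y$ are the fitted values from regressions on an unmeasured set $w$, the adjusted slope is
$$\beta_{x|w}=\frac{\sigma_y}{\sigma_x}\,\frac{\rho_{xy}-R_{wx}R_{wy}\rho_{\hat x\hat y}}{1-R_{wx}^2}.\tag{1}$$
KOA show that the three unknown parameters are tied to the observed correlation by one constraint,
$$|\rho_{xy}-R_{wx}R_{wy}\rho_{\hat x\hat y}|\le\sqrt{1-R_{wx}^2}\sqrt{1-R_{wy}^2}.\tag{2}$$
Their *confounding interval* is the range of (1) under (2) and bounds supplied by the analyst.

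Often something is also known about parts of $w$. In their case study, KOA judge $\rho_{\hat x\hat y}$ by asking whether the same component of diet drives both fits. The quantitative form of this reasoning uses the $R^2$ values of subsets of $w$, which could come from one study of the exposure and another of the outcome. A natural way to use them is to apply (2) to residuals, for each pair of nested models. Knaeble and Hughes (2025) do this for one pair, and Knaeble et al. (2024) do it along a search tree. Freidling and Zhao (2023) combine several bounds on partial correlations by numerical optimization. We ask how far the pairwise use of (2) can be improved.

Center $x,y\in\mathbb R^n$ and scale them to unit length. Let $w=\{1,\dots,p\}$ index the attributes. Adjusting for $S\subseteq w$ means regressing on a space $V_S$ of centered columns, which may include indicator variables and interactions. We assume only that $V_\emptyset=\{0\}$ and that $V_S\subseteq V_T$ when $S\subseteq T$. Let $P_S$ be the orthogonal projection onto $V_S$, put $\hat x_S=P_Sx$ and $\hat y_S=P_Sy$, and write
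$$a_S=|\hat x_S|^2,\qquad b_S=|\hat y_S|^2,\qquad c_S=\langle\hat x_S,\hat y_S\rangle .$$
Thus $a_w=R^2_{wx}$, $b_w=R^2_{wy}$ and $c_w=R_{wx}R_{wy}\rho_{\hat x\hat y}$. Three attributes already obey a constraint that pairwise comparisons miss.

**Proposition 1.1.** *For any three attributes,*
$$|c_1-c_3|\le\sqrt{a_1}\left(\sqrt{b_{12}-b_2}+\sqrt{b_{23}-b_2}+\sqrt{b_{23}-b_3}\right)+\sqrt{b_3}\sqrt{a_{13}-a_1}.\tag{3}$$

In Section 2 we characterize all such constraints and show that no collection of them, each involving a bounded number of models, is enough. Our main result is an example (Proposition 2.2) together with a bound showing that its size has the optimal order (Proposition 2.3). We then find a sharp threshold below which the extra constraints disappear. In Section 3, inequality (3) reduces a confounding interval that contains zero to a single nonzero point. Section 4 covers related mathematics and limitations. Proofs are in the appendices.

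## 2. Methods

Assume $|\rho_{xy}|<1$, let $Z=[x\mid y]$, and put
$$\Sigma=Z^tZ=\begin{pmatrix}1&\rho_{xy}\\ \rho_{xy}&1\end{pmatrix},\qquad G_S=Z^tP_SZ=\begin{pmatrix}a_S&c_S\\ c_S&b_S\end{pmatrix}.$$
Fix a family $\mathcal F$ of $N$ subsets of $w$, called *models*, that includes $\emptyset$ and $w$. A *table* is a list of symmetric matrices $(G_S)_{S\in\mathcal F}$ with $G_\emptyset=0$. It is *realizable* if it arises as above, for some $n$, from data with the given $\rho_{xy}$.

Write $A\preceq B$ when $B-A$ is positive semidefinite. Constraint (2) says that $G_w\preceq\Sigma$. Applied to residuals for every nested pair, the KOA conditions become
$$G_S\preceq G_T\preceq\Sigma\qquad\text{whenever }S\subseteq T.\tag{4}$$

**Proposition 2.1.** *A table is realizable if and only if $G_w\preceq\Sigma$ and some positive semidefinite $2N\times2N$ matrix $K$ has $2\times2$ blocks $K_{ST}=G_S$ whenever $S\subseteq T$. Moreover:*

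*(a) If the graph joining nested models is chordal, as it is when $p\le2$, then (4) implies realizability.*

*(b) Every realizable table is a limit of tables from additive regressions, in which each attribute contributes its own block of columns.*

*(c) Suppose $G_w\preceq\Sigma$ and $G_S=\sum_jf_j(S)u_ju_j^t$, a finite sum in which $u_j\in\mathbb R^2$ and each $f_j$ is nondecreasing with $f_j(\emptyset)=0$. Then the table is realized by categorical attributes, with $V_S$ spanned by the centered indicators of their cross-classification.*

We call a table *$k$-consistent* if its restriction to $\emptyset$, $w$ and any $k$ or fewer other models is realizable. Such a table satisfies, simultaneously, every valid constraint that involves at most $k$ models besides $\emptyset$ and $w$. By part (a), 2-consistency is exactly (4).

Now suppose the analyst knows a *profile*: the two nondecreasing functions $a$ and $b$ on $\mathcal F$. We assume
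$$R_{wx}R_{wy}>0,\qquad|\rho_{xy}|+R_{wx}R_{wy}\le\sqrt{1-R_{wx}^2}\sqrt{1-R_{wy}^2},\tag{5}$$
so that (2) alone permits every $\rho_{\hat x\hat y}\in[-1,1]$.

By Proposition 2.1, the functions $c$ that complete the profile to a realizable table form a compact convex set. This set contains zero and is symmetric under $c\mapsto-c$. Hence $\rho_{\hat x\hat y}$ ranges over an interval $[-r^*,r^*]$, where $r^*$ is the value of a semidefinite program. Over $k$-consistent tables it ranges over an interval $[-r_k,r_k]$, and $1\ge r_2\ge r_3\ge\dots\ge r^*$. The corresponding confounding intervals have endpoints
$$\frac{\sigma_y}{\sigma_x}\,\frac{\rho_{xy}\pm r\,R_{wx}R_{wy}}{1-R_{wx}^2}.$$
The KOA interval for the full model has $r=1$, and the shortest valid interval has $r=r^*$.

Under (5), condition (4) reduces to
$$|c_T-c_S|\le\sqrt{(a_T-a_S)(b_T-b_S)}\qquad\text{whenever }S\subseteq T.\tag{6}$$
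So $r_2R_{wx}R_{wy}$ is the length of a shortest path from $\emptyset$ to $w$, with the right side of (6) as edge length. For two attributes this is exact:
$$r^*R_{wx}R_{wy}=\min_{i=1,2}\left\{\sqrt{a_ib_i}+\sqrt{(a_w-a_i)(b_w-b_i)}\right\}.$$
With more attributes, $r_k$ and $r^*$ can lie at opposite ends of $[0,1]$.

**Proposition 2.2.** *Fix $\rho_{xy}$, $R^2_{wx}$ and $R^2_{wy}$ satisfying (5). For all integers $k\ge2$ and $m\ge5$ there are*
$$p\le\log_2(km)+O\big(\sqrt{\log(km)}\big)$$
*categorical attributes whose profile on all $2^p$ subsets has*
$$r^*=0\qquad\text{and}\qquad r_k\ge1-\frac4m .$$
*Both statements remain true on a subfamily of at most $3km$ models.*

**Proposition 2.3.** *Consider any profile on $N$ models that satisfies (5). If $r^*=0$, then*
$$r_k\le\frac{8N}{8N+k}\qquad\text{for every }k\ge2 .$$
*Whatever the value of $r^*$, we have $\sqrt{r^*}\ge1-\sqrt{2N(1-r_2)}$.*

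These two propositions match. Let $k\ge2$ and $0<\varepsilon\le1/2$, and take $m=\lceil4/\varepsilon\rceil$. The least number of models in a profile with $r^*=0$ and $r_k\ge1-\varepsilon$ lies between
$$\frac{k}{16\,\varepsilon}\qquad\text{and}\qquad\frac{14\,k}{\varepsilon}.$$
Since $N\le2^p$, the least number of attributes is $(1+o(1))\log_2(k/\varepsilon)$ as $k/\varepsilon\to\infty$. In particular, one may impose every constraint on $2^{p-O(\sqrt p)}$ models at a time and keep 99% of the KOA interval, while the slope is in fact identified.

In these examples some enlargements of a model help to predict $x$ and not $y$, or the reverse. Some such imbalance is necessary. Say that a table has *spread at most $\kappa$* if, whenever $S\subseteq T$, the eigenvalues of $\Sigma^{-1}(G_T-G_S)$ satisfy $0\le\lambda_{\min}\le\lambda_{\max}\le\kappa\lambda_{\min}$. Equivalently, on passing from $S$ to $T$, no linear combination of $x$ and $y$ loses $R^2$ or gains more than $\kappa$ times as much as another.

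**Proposition 2.4.** *Every table with $G_w\preceq\Sigma$ and spread at most $3$ is realized by categorical attributes. For every $\kappa>3$ and $k\ge2$ there is a table, on all subsets of some finite set of attributes, that has spread at most $\kappa$ and is $k$-consistent but not realizable.*

## 3. Application

The case study of KOA concerns prenatal PBDE exposure and childhood IQ, with $\rho_{xy}=-0.11$ and $\sigma_y/\sigma_x=42.94$. We keep these two numbers and consider three unmeasured attributes. The profile in the first two rows below is invented for illustration.

| $S$ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|
| $a_S$ | 0.32 | 0.16 | 0.16 | 0.48 | 0.32 | 0.32 | 0.48 |
| $b_S$ | 0 | 0.09 | 0.09 | 0.09 | 0.18 | 0.09 | 0.27 |
| candidate $c_S$ | 0 | 0.12 | 0.12 | 0.12 | 0 | 0.12 | 0.12 |

This profile arises when the explained parts of $x$ and $y$ each have three independent components of equal size. Attribute 1 determines two components of $x$, attribute 3 determines one of those two, and attribute 2 determines the third. One component of $y$ is determined by either of attributes 2 and 3. Another is an interaction of attributes 1 and 3, and the last is a three-way interaction.

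Condition (5) holds. The candidate $c$ in the last row satisfies (6), and the chain $\emptyset\subset2\subset12\subset123$ gives $|c_w|\le0.12$. Hence $r_2=1/3$.

The right side of (3) is zero, however, so any actual data have $c_1=c_3$. From (6) we get $c_1=0$ and $c_3=c_{23}=c_2=c_{12}=c_w$. Hence $r^*=0$.

| Information used | Range of $\rho_{\hat x\hat y}$ | Range of $\beta_{x\vert w}$ |
|---|---|---|
| Full model only | $[-1,1]$ | $[-38.81,\ 20.64]$ |
| All nested pairs | $[-1/3,1/3]$ | $[-18.99,\ 0.83]$ |
| All constraints | $\{0\}$ | $\{-9.08\}$ |

Only the last analysis determines the sign. It needs all six intermediate models at once: deleting any one of them leaves a chordal graph, so $r_5=1/3$.

## 4. Discussion

### 4.1 Bounds in place of values

Bounds on $a_S$ and $b_S$ are linear constraints on the matrix $K$ of Proposition 2.1. So are bounds on the slope adjusted for $S$, such as a systematic review might supply. When $a_w$ is bounded away from one, (1) is a ratio of affine functions of $K$ with positive denominator. Its exact range under such bounds can therefore be found by semidefinite programming and bisection.

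### 4.2 Related mathematics

For a single response, monotonicity is the only constraint. This is a special case of Proposition 2.1(c), and it is in the spirit of Cover and Van Campenhout (1977). Our proof of that part uses the secret-sharing scheme of Ito et al. (1989).

Pairwise conditions on a partially ordered set are known to be insufficient for operator dilations (Davidson, 1995) and for Blackwell-ordered experiments (Brooks et al., 2022). Gaussian conditional independence has no finite axiomatization (Sullivant, 2009). The closest relative of Proposition 2.4 is the result of Pedersen and Sato (2004) that no Brownian motion is indexed by the cone of positive semidefinite matrices. We use only second moments, and we locate the circular subcone at which the obstruction begins.

### 4.3 Limitations

The numbers in a table must describe one population, and we have ignored sampling error. Our examples use exact ties. The gap between $r_2$ and $r^*$ survives small perturbations, because $r_2$ is continuous in the profile and $r^*$ is upper semicontinuous. The square roots in (3) show, however, that precise $R^2$ values may be needed.

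We have not limited the number of columns per attribute. With such a limit, the interval given by $r^*$ remains valid but need not be shortest. The counterexample in Proposition 2.4 comes from a compactness argument, which gives no bound on its size.

## Appendix A. Proof of Proposition 1.1

If $S\subseteq T$ then $P_SP_T=P_S$. Therefore
$$\langle\hat x_S,\hat y_T\rangle=\langle\hat x_T,\hat y_S\rangle=c_S,\qquad|\hat x_T-\hat x_S|^2=a_T-a_S,\qquad|\hat y_T-\hat y_S|^2=b_T-b_S.\tag{7}$$
It follows that
$$c_1-c_3=\langle\hat x_1,\hat y_{12}-\hat y_3\rangle-\langle\hat x_{13}-\hat x_1,\hat y_3\rangle .$$
Apply the Cauchy–Schwarz inequality to both terms, and bound $|\hat y_{12}-\hat y_3|$ by the triangle inequality along $12\supset2\subset23\supset3$. $\square$

## Appendix B. Proof of Proposition 2.1

Given data, take $K_{ST}=(P_SZ)^t(P_TZ)$. Conversely, given $K$, write $K_{ST}=Z_S^tZ_T$, where each $Z_S$ has two centered columns and $n$ is large. Choose centered $E$ orthogonal to every $Z_S$ with $E^tE=\Sigma-G_w$, and put $Z=Z_w+E$. Let $V_S$ be spanned by the columns of all $Z_R$ with $R\in\mathcal F$ and $R\subseteq S$. For such $R$ and for $S\in\mathcal F$, we have $Z_R^t(Z-Z_S)=G_R-G_R=0$. Hence $P_SZ=Z_S$, and the table is realized.

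(a) A graph is chordal if it has no induced cycle of length four or more. Grone et al. (1984) proved that a partial symmetric matrix with specified diagonal and chordal pattern has a positive semidefinite completion, provided its fully specified principal submatrices are positive semidefinite. Our pattern replaces each model by two adjacent twins, which preserves chordality. Its maximal cliques come from chains $\emptyset=S_0\subset\dots\subset S_q$. On a chain the specified matrix is
$$\sum_{i=1}^q e_ie_i^t\otimes(G_{S_i}-G_{S_{i-1}}),$$
where $e_i$ is the indicator vector of $\{i,\dots,q\}$. This is positive semidefinite by (4).

(b) For each nonempty $R\in\mathcal F$ and each column $z$ of $Z_R$, choose centered vectors $(\eta_i)_{i\in R}$ in a new subspace orthogonal to everything else. Choose them so that their only linear relation is $\sum_i\eta_i=0$. Place the column $\eta_i+\delta z$ in the block of attribute $i$.

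Consider the additive model on $S$. If $R\subseteq S$, these columns span $z$ and the $\eta_i$. Otherwise, those present converge as $\delta\to0$ to linearly independent vectors in the new subspace. So the projection for this model converges to $P_S$ plus a projection that annihilates $Z$.

(c) An *up-set* is a subfamily of $\mathcal F$ closed under passing to larger models. Each $f_j$ is a nonnegative combination of the indicators of its upper level sets. We may therefore assume $f_j=1_{U_j}$ for nonempty up-sets $U_j$ that do not contain $\emptyset$.

Take independent fair signs $s_j,s',s''$. For each $j$ and each $R\in U_j$, give one sign to every attribute in $R$, uniformly at random subject to the product being $s_j$. Do this independently for the different pairs $(j,R)$. The value of an attribute is the list of signs it receives.

If $S\in U_j$, the attributes in $S$ determine $s_j$. If $S\in\mathcal F\setminus U_j$, then $S$ contains no $R\in U_j$, so its attributes are independent of $s_j$. Put
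$$(x,y)^t=\sum_js_ju_j+(\Sigma-G_w)^{1/2}(s',s'')^t .$$
This vector has covariance $\Sigma$. Its conditional mean given the attributes in $S$ is $\sum_j1_{U_j}(S)s_ju_j$, which has covariance $G_S$. The finitely many equally likely outcomes serve as the individuals. $\square$

## Appendix C. Proof of Proposition 2.2

An *$x$-plateau* is a set of models that is connected under nesting and on which $a$ is constant. A *$y$-plateau* is defined in the same way using $b$. An $x$-plateau $X$ and a $y$-plateau $Y$ *interlock* if some member of $X$ is contained in a member of $Y$, and some member of $Y$ is contained in a member of $X$.

**Lemma C.1.** *In a realizable table, $c$ is constant on each plateau and takes the same value on interlocking plateaus.*

*Proof.* By (7), $\hat x_S$ is a single vector $x_X$ for all $S\in X$, so $c_S=\langle x_X,y\rangle$ is constant on $X$. Likewise $\hat y_S=y_Y$ and $c$ is constant on $Y$. By (7) again, the first containment shows that $\langle x_X,y_Y\rangle$ is the value of $c$ on $X$. The second shows that it is the value on $Y$. $\square$

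Let $H$ be a simple graph with vertex set $\Omega$, where $|\Omega|\ge3$. Its vertices and edges, viewed as subsets of $\Omega$, are called *faces*. A *code* assigns a set $A_v\subseteq w$ to each vertex so that, for every face $\sigma$, the union $A_\sigma=\bigcup_{v\in\sigma}A_v$ contains $A_v$ only when $v\in\sigma$. For $S\subseteq w$, put $\pi(S)=\{v:A_v\subseteq S\}$ if this set is empty or a face, and put $\pi(S)=\Omega$ otherwise. Then $\pi$ preserves inclusion, $\pi(\emptyset)=\emptyset$, $\pi(A_\sigma)=\sigma$ and $\pi(w)=\Omega$.

**Lemma C.2.** *Suppose every cycle of $H$ has length greater than $k/2$. Let matrices $M_\sigma$ be given on the faces, $\emptyset$ and $\Omega$, nondecreasing for $\preceq$, with $M_\emptyset=0$ and $M_\Omega\preceq\Sigma$. Then the table $G_S=M_{\pi(S)}$ on all subsets of $w$ is $k$-consistent.*

*Proof.* Any $k$ models map to at most $k$ faces, apart from $\emptyset$ and $\Omega$. A cycle of incidences between vertices and edges involves more than $k$ faces, so these faces form a forest under nesting. Adding $\emptyset$ and $\Omega$, which are nested with everything, gives a chordal graph. Proposition 2.1(a) supplies a matrix $K$ for these sets. The blocks $K_{\pi(S)\pi(T)}$ then satisfy the criterion of Proposition 2.1 for the chosen models. $\square$

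**The graph.** Let $\ell=\lceil k/4\rceil$. We take a ladder with $m+1$ rungs, each a path of length $\ell$. Its vertices are $(j,i)$ with $0\le j\le m$ and $0\le i\le\ell$. Each face receives a *level*:

- The vertex $(j,i)$ and the rung edge $\{(j,i),(j,i+1)\}$ have level $j$.
- The rail edge $\{(j,0),(j+1,0)\}$ has level $j$.
- The rail edge $\{(j,\ell),(j+1,\ell)\}$ has level $j+1$.

Every cycle has length at least $2\ell+2>k/2$. The faces together with $\emptyset$ and $\Omega$ number $(m+1)(2\ell+3)\le3km$.

**The table.** Let $[t]=\min(\max(t,0),m)$. For a face of level $j$, put $t=[j-2]$ if it is a vertex and $t=[j+2]$ if it is an edge. Define
$$(\alpha,\gamma)=\begin{cases}(j,t)&j\text{ even},\\(t,j)&j\text{ odd},\end{cases}\qquad\theta=\min(\max(j-2,0),\,m-4).$$
Let $(\alpha,\gamma,\theta)$ be $(0,0,0)$ at $\emptyset$ and $(m,m,m-4)$ at $\Omega$. Set
$$M_\sigma=\frac1m\begin{pmatrix}R_{wx}^2\,\alpha&R_{wx}R_{wy}\,\theta\\R_{wx}R_{wy}\,\theta&R_{wy}^2\,\gamma\end{pmatrix}.$$
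To show that $M$ is nondecreasing it suffices to check $|\Delta\theta|\le\min(\Delta\alpha,\Delta\gamma)$ for each inclusion.

- For a vertex in an edge of the same level, $\Delta\theta=0$ and the other increments are nonnegative.
- For a vertex of level $j$ in an edge of level $j'=j\pm1$, the increments of $\alpha$ and $\gamma$ are $[j'+2]-j$ and $j'-[j-2]$ in some order. Both are nonnegative. If $\Delta\theta\ne0$, then $j$ and $j'$ lie between $2$ and $m-2$, and both increments equal $2+j'-j\ge1=|\Delta\theta|$.
- For inclusions involving $\emptyset$ or $\Omega$, use $\theta\le[j-2]\le\alpha,\gamma\le[j+2]\le\theta+4$.

By (5), $M_\Omega\preceq\Sigma$. For any code, Lemma C.2 gives a $k$-consistent table with $\rho_{\hat x\hat y}=1-4/m$. Its profile, completed with $c=0$, is realized by categorical attributes according to Proposition 2.1(c).

**Identification.** The models $A_\sigma$ of level $j$ form an $x$-plateau when $j$ is even and a $y$-plateau when $j$ is odd. Consecutive levels interlock through their two rail edges. By Lemma C.1, in every realization of the profile $c$ has one value on all levels. At level $0$ we have $a=0$, so that value is zero. At level $m$ we have $a=a_w$ or $b=b_w$, so by (6) that value is $c_w$. Hence $r^*=0$. Only the models $\emptyset$, $w$ and $A_\sigma$ were used.

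**The code.** Given $L\ge2$, we first find distinct sets $B_0,\dots,B_{L-1}$ of equal size such that $B_j\cup B_{j+1}$ contains no third set of the list.

Let $q$ be least with $\binom q{\lfloor q/2\rfloor}\ge L$. The $\lfloor q/2\rfloor$-subsets of $\mathbb Z_q$ can be listed so that consecutive ones differ by one exchange (the revolving-door order; Nijenhuis and Wilf, 1978). Take the first $L$. Following Graham and Sloane (1980), color each by the sum of its elements modulo $q$. Distinct listed subsets lying in the union of two consecutive ones omit different elements of that union, so they have different colors.

Let $s=\lceil\sqrt q\rceil$ and encode the colors as distinct pairs $(g,h)\in\mathbb Z_s^2$. Form $B_j$ by adding to the $j$th subset the three tags $g$, $h$ and $g+h$, taken from three disjoint copies of $\mathbb Z_s$. Different colors share at most one tag, so two colors cannot cover the tags of a third. The sets $B_j$ thus have the required property. They use $q+3s=\log_2L+O(\sqrt{\log L})$ elements.

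Build such lists $(B_j)$ and $(B_i')$ on disjoint ground sets, with $L=m+1$ and $L=\ell+1$. Then $A_{(j,i)}=B_j\cup B_i'$ is a code for the ladder with the stated number of attributes. $\square$

## Appendix D. Proof of Proposition 2.3

In this appendix all plateaus are maximal, so the $x$-plateaus partition $\mathcal F$, as do the $y$-plateaus. The two plateaus $X(S)$ and $Y(S)$ that contain a model $S$ interlock. Form a graph on the plateaus by joining those that interlock.

**Step 1: if $r^*=0$, this graph connects $X(\emptyset)$ to $X(w)$.** Suppose not, and let $\chi$ be the indicator of the component containing $X(w)$. Write $\chi_S=\chi_{X(S)}=\chi_{Y(S)}$. We show that $c_S=\delta\chi_S$ is realizable for small $\delta>0$, so that $r^*>0$.

For each $x$-plateau $X\ne X(\emptyset)$, on which $a=a_X>0$, the family $U_X=X\cup\{S:a_S>a_X\}$ is an up-set. By triangularity, the indicators $1_{U_X}$ form a basis for the functions that are constant on $x$-plateaus and vanish on $X(\emptyset)$.

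For small $\eta>0$ the function $a-\eta\sum_X1_{U_X}$ is still nondecreasing, because nested models with equal $a$ lie in one plateau. Decomposing it into upper level sets gives $a=\sum_U\lambda_U1_U$ with $\lambda_U\geq0$. Here each $U$ is an up-set made of $x$-plateaus other than $X(\emptyset)$, and $\lambda_{U_X}>0$ for every $X$.

Put $K^x=\sum_U\lambda_U1_U1_U^t$, indexed by the $x$-plateaus. It vanishes in the row and column of $X(\emptyset)$ and is positive definite on the other plateaus. Also $K^x_{X(S)X(T)}=a_S$ when $S\subseteq T$. Construct $K^y$ from $b$ in the same way.

Define $D_{XY}=\chi_X$ if a member of $X$ is contained in a member of $Y$. Define $D_{XY}=\chi_Y$ if a member of $Y$ is contained in a member of $X$, and put $D_{XY}=0$ if neither holds. When both hold the plateaus interlock, so the definitions agree. The row of $X(\emptyset)$ vanishes, since $\emptyset$ is contained in every model and $\chi_\emptyset=0$. So does the column of $Y(\emptyset)$. Hence
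$$\begin{pmatrix}K^x&\delta D\\ \delta D^t&K^y\end{pmatrix}\succeq0$$
for small $\delta$. Assign to each model $S$ the rows $X(S)$ and $Y(S)$. For $S\subseteq T$ the resulting block has diagonal $(a_S,b_S)$, and both off-diagonal entries equal $\delta\chi_S$. Proposition 2.1 and (5) now give realizability.

**Step 2: counting.** Divide $a$, $b$ and $c$ by $R^2_{wx}$, $R^2_{wy}$ and $R_{wx}R_{wy}$ respectively. Take a $k$-consistent table with $c_w=r_k=1-\varepsilon$. By (4), the function $d=a+b-2c$ is nondecreasing from $0$ to $2\varepsilon$. For $S\subseteq T$ this gives
$$2(c_S-c_T)\le d_T-d_S\le2\varepsilon .$$
By (6), $c$ is constant on each plateau. Its values on two interlocking plateaus therefore differ by at most $\varepsilon$. If both plateaus have at most $k/2$ members, the values are equal, by $k$-consistency and Lemma C.1.

Suppose $r^*=0$ and $r_k>0$. Along the path from Step 1, $c$ moves from $0$ to $r_k$. Every nonzero move has size at most $\varepsilon$ and begins or ends at a plateau with more than $k/2$ members. So the intervals of radius $\varepsilon$ about the values of $c$ on these large plateaus cover $[0,r_k]$. The plateau sizes add up to $2N$, so there are at most $4N/k$ large plateaus. Thus $r_k\le8N(1-r_k)/k$, which is the first claim.

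**Step 3: arbitrary $r^*$.** Keep this normalization and take $k=2$. For nested models, (6) gives
$$\big(\sqrt{\Delta a}-\sqrt{\Delta b}\big)^2\le\Delta d\le2\varepsilon .$$
Let $\psi(t)=\max(\sqrt t-\sqrt{2\varepsilon},0)^2$. Then $\psi(\Delta a)\le\min(\Delta a,\Delta b)$. Since $\psi$ is convex with $\psi(0)=0$, it is superadditive.

Let $0=t_0<\dots<t_q=1$ be the values of $a$, so that $q<N$, and put
$$f_S=\sum_{j\ge1:\ t_j\le a_S}\psi(t_j-t_{j-1}).$$
Superadditivity shows that $f$, $a-f$ and $b-f$ are nondecreasing. Proposition 2.1(c), with the vectors $(R_{wx},R_{wy})$, $(R_{wx},0)$ and $(0,R_{wy})$, realizes the normalized values $c=f$. By Jensen's inequality,
$$r^*\ge f_w\ge q\,\psi(1/q)=\max\big(1-\sqrt{2q\varepsilon},\,0\big)^2.\qquad\square$$

## Appendix E. Proof of Proposition 2.4

After replacing $G_S$ by $\Sigma^{-1/2}G_S\Sigma^{-1/2}$, we may assume $\Sigma=I$.

**Sufficiency.** Let $u_1,u_2,u_3$ be unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Every symmetric $2\times2$ matrix $A$ satisfies
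$$A=\sum_{j=1}^3\phi_j(A)\,u_ju_j^t,\qquad\phi_j(A)=\tfrac43u_j^tAu_j-\tfrac13\operatorname{tr}A\ \ge\ \lambda_{\min}(A)-\tfrac13\lambda_{\max}(A).$$
If the spread is at most $3$, each function $\phi_j(G_S)$ is therefore nondecreasing in $S$, and Proposition 2.1(c) applies.

**Sharpness.** Fix $\kappa>3$ and $k\ge2$. Suppose that every $k$-consistent table on all subsets with spread at most $\kappa$ is realizable. Put $\tau=(\kappa-1)/(\kappa+1)>1/2$. For $h=(h_0,h_1,h_2)\in\mathbb R^3$ define
$$Q(h)=h_0I+h_1J_1+h_2J_2,\qquad J_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $C=\{h:(h_1^2+h_2^2)^{1/2}\le\tau h_0\}$, and write $g\le h$ when $h-g\in C$. For $h\in C$ the eigenvalues of $Q(h)$ satisfy $0\le\lambda_{\min}\le\lambda_{\max}\le\kappa\lambda_{\min}$.

*Finite sets.* Let $F\subset\mathbb R^3$ be finite, and choose $h_-$ below and $h_+$ above all of $F$. For each $h\in F$ take a long path with all its faces labelled $h$. For each pair $g<h$ in $F$, join the two paths by an edge labelled $h$. Keep the points of attachment on each path at least $k$ apart, so that all cycles have length greater than $k/2$.

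Label $\emptyset$ by $h_-$ and $\Omega$ by $h_+$. Use the code $A_v=\{v\}$, and give a set with label $h$ the matrix $\delta Q(h-h_-)$, where $\delta>0$ is small. Lemma C.2 yields a $k$-consistent table of spread at most $\kappa$, which is realizable by our supposition. By (7), $P_SZ$ is the same for all faces labelled $h$. Call it $\sqrt\delta\,Z_h$. Then
$$(Z_h-Z_g)^t(Z_h-Z_g)=Q(h-g)\qquad\text{whenever }g\le h.\tag{8}$$

*Compactness.* Let $\mathcal K$ be the set of kernels $K(g,h)=Z_g^tZ_h$ on all of $\mathbb R^3$, where each $Z_h$ is a pair of vectors in a real Hilbert space, $Z_0=0$, and (8) holds. This set is convex. It is defined by closed conditions on finitely many values of $K$ at a time, namely positive semidefiniteness and linear equations.

The point $h^*=(3|h|,0,0)$ lies above both $0$ and $h$. Hence, in the Frobenius norm,
$$\|Z_h\|\le\|Z_{h^*}\|+\|Z_{h^*}-Z_h\|\le6\sqrt{|h|}.\tag{9}$$
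The finite construction satisfies any finite collection of the defining conditions together with (9): include $0$ and the relevant points $h^*$ in $F$, and subtract $Z_0$. By Tychonoff's theorem, $\mathcal K$ is nonempty and compact for pointwise convergence.

*Symmetrization.* The Markov–Kakutani theorem states that commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Apply it first to the translations $Z_h\mapsto Z_{h+g}-Z_g$. The kernels fixed by all translations form a nonempty compact convex set, which is preserved by the dilations $Z_h\mapsto s^{-1/2}Z_{sh}$ with $s>0$. Apply the theorem again to these dilations.

For the resulting kernel put $\Gamma(h)=K(h,h)$. Then
$$(Z_h-Z_g)^t(Z_h-Z_g)=\Gamma(h-g),\qquad\Gamma(sh)=|s|\,\Gamma(h),\qquad\Gamma=Q\text{ on }C,$$
and $\Gamma$ is continuous by (9).

*Spectral representation.* For $u\in\mathbb R^2$, the function $u^t\Gamma(h-g)u$ is a squared Hilbert distance. By the theorems of Schoenberg and Bochner, $\exp(-u^t\Gamma(h)u)$ is a characteristic function. By homogeneity it belongs to a symmetric 1-stable law. Such a law has a unique finite symmetric measure $\mu_u$ on the unit sphere with
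$$u^t\Gamma(h)u=\int|\langle h,\xi\rangle|\,\mu_u(d\xi)$$
(Samorodnitsky and Taqqu, 1994, Section 2.4). Uniqueness extends to differences of such measures, so $\mu_u$ is a quadratic form in $u$. Consequently
$$\Gamma(h)=\int|\langle h,\xi\rangle|\,L(\xi)\,\nu(d\xi)$$
for a finite measure $\nu$ and matrices $L(\xi)\succeq0$ of trace one.

On $C$ the function $\operatorname{tr}\Gamma(h)=2h_0$ is additive. Apply the case of equality in the triangle inequality to pairs from a countable dense subset of $C$. It shows that, for almost every $\xi$, the form $\langle\cdot,\xi\rangle$ does not change sign on $C$. Replacing $\xi$ by $-\xi$ where necessary, we may take it nonnegative on $C$. This means $\xi_0\ge\tau(\xi_1^2+\xi_2^2)^{1/2}$.

Now $Q(h)=\int\langle h,\xi\rangle L\,d\nu$ on $C$, and hence on $\mathbb R^3$. Comparing coefficients gives $\int\xi_0L\,d\nu=I$ and $\int\xi_iL\,d\nu=J_i$ for $i=1,2$. Therefore
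$$4=\operatorname{tr}J_1^2+\operatorname{tr}J_2^2=\int\operatorname{tr}\big[(\xi_1J_1+\xi_2J_2)L\big]\,d\nu\le\int(\xi_1^2+\xi_2^2)^{1/2}\,d\nu\le\frac1\tau\int\xi_0\,d\nu=\frac2\tau .$$
This contradicts $\tau>1/2$. $\square$
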